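# Portfolio optimization between a floor and a cap: finite-time concavity and reduction to cone constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an investor with an arbitrary non-decreasing utility, a convex allocation constraint, and a positive floor and finite cap on terminal wealth. The market is of Black–Scholes type, with a constant interest rate and bounded coefficients independent of the noise driving prices. The constraint must allow cash and some positive excess return. Although concavification can fail in this problem, we prove that the value function is exactly concave once the horizon exceeds an explicit threshold that does not depend on the utility.

Suppose moreover that the constraint contains a fixed positive fraction of the growth-optimal fund of the cone it generates, as polyhedral constraints do. Then, outside a final period of fixed length, only this cone matters and this one fund suffices. The reduction extends to all monotone, lower semicontinuous criteria of the law of terminal wealth. For constant coefficients and a standard class of utilities, it gives the optimal portfolio before the final period in closed form, in terms of one concave function. In a one-stock example the threshold is asymptotically exact for narrow wealth bounds. For compact constraints and utilities that are uniformly risk averse at high wealth, a floor alone gives finite-time concavity.

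**Keywords** Dynamic portfolio optimization · Allocation constraints · Terminal wealth constraints · Non-concave utility · Fund separation · HJB

**Mathematics Subject Classification** 91G10 · 93E20 · 35K55

## 1 Introduction

This paper concerns an investor whose terminal wealth must lie between two given levels and whose portfolio weights must lie in a convex set, such as the set defined by a ban on borrowing. The utility may be S-shaped, option-like or discontinuous. We ask when the explicit solution known for cone constraints survives for constraints that are not cones.

Without allocation constraints, the problem of Merton (1971) is well understood in complete markets. Floors were treated by Teplá (2001) and Korn (2005), and caps by Donnelly et al. (2015). A non-concave utility is handled by passing to its concave envelope, as in Carpenter (2000) and Reichlin (2013). Bichuch and Sturm (2014) give conditions under which this works in incomplete markets.

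For allocation constraints, Cvitanić and Karatzas (1992) introduced a family of auxiliary markets. If the constraint is a cone and the coefficients are constant, one auxiliary market serves every utility and the dual HJB equation is linear; see Bian et al. (2011, 2019) and Dong and Zheng (2019). Escobar-Anel et al. (2022) extended the framework to a floor and a cap by means of a capped Legendre–Fenchel transformation. They solved the problem explicitly for cones, and in their Remark 5.8 left other constraints open.

Two obstacles arise there. First, the HJB equation stays non-linear, and a constraint that may bind later affects the portfolio now (Grossman and Vila 1992). Second, with a bounded constraint the investor cannot gamble arbitrarily fast. Dai et al. (2022) showed that concavification may then fail, and developed viscosity and finite difference methods to replace it.

There is evidence that long horizons discourage gambling, for instance under the high-water mark contracts of Panageas and Westerfield (2009). Turnpike theorems also simplify long-horizon problems (Guasoni et al. 2014; Bian and Zheng 2015), but only in the limit and under asymptotic conditions on the utility.

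We show that a floor and a cap remove both obstacles exactly, at a finite distance from maturity. Our standing assumptions are a constant interest rate, bounded coefficients independent of the price noise, and a constraint that allows cash and a positive excess return. We obtain the following results.

- The value function is concave beyond an explicit horizon, which is the same for all non-decreasing utilities (Theorem 4.2).
- For polyhedral constraints, and under the weaker Assumption 2.2, the constraint can be enlarged to its cone, or shrunk to one fund, up to a fixed time before maturity without changing the value (Theorem 4.3). The same holds for monotone, lower semicontinuous criteria of the terminal law (Theorem 4.4).
- If in addition the coefficients are constant and the utility is upper semicontinuous and maximal only at the cap, the cone formula of Escobar-Anel et al. (2022) gives the optimal portfolio before the final period. It is applied to the value function at the start of that period (Theorem 5.1).

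To our knowledge, neither a utility-independent concavity threshold nor an exact reduction of this kind was known. We do not solve the final period in closed form.

The proofs use the quasilinear equation for risk aversion studied by Xia (2011) and, under constraints, by Kilianová and Ševčovič (2013). To it we apply the two-point maximum principle of Kruzhkov, in the form given by Andrews and Clutterbuck (2009). Eventual concavity is known for some other diffusions, such as the porous medium equation (Aronson and Vázquez 1987). Here the wealth bounds act as boundary conditions that dissipate non-concavity uniformly in the initial data. The resulting estimate is linear in marginal utility, so it survives averaging over random coefficients.

Section 2 formulates the problem and Sect. 3 derives the estimate. Section 4 proves concavity and the reduction, and also treats a floor without a cap. Section 5 gives the optimal portfolio and examines sharpness. Section 6 concludes, and the longer proofs are in the appendix.

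## 2 The portfolio optimization problem

Fix $T>0$. On a probability space $(\Omega,\mathcal F,Q)$, let $W$ be a $d$-dimensional Wiener process. Let $Y$ be an independent càdlàg process in a Euclidean space, with deterministic initial value. The filtration $\mathbb F$ is the usual augmentation of the one generated by $(W,Y)$.

The bank account earns a constant rate $r$, and $d$ stocks have drift $\mu(t)$ and volatility matrix $\sigma(t)$ with respect to $W$. The pair $(\mu,\sigma)$ is progressively measurable for the filtration of $Y$. It takes values in a compact set $\mathcal P$ on which $\sigma$ is invertible. Put $m=\mu-r\mathbb 1$ and $\gamma=\sigma^{-1}m$.

A portfolio is a progressively measurable process $\theta$ of wealth fractions with $\int_0^T\|\theta\|^2dt<\infty$ a.s. We write $X(t)$ for wealth multiplied by $e^{r(T-t)}$, so that
$$dX=X\,\theta'(m\,dt+\sigma\,dW),\qquad X(0)=x .$$
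A portfolio is admissible if $\theta\in K$ a.e. and $B_1\le X(T)\le B_2$ a.s. For $x\in[B_1,B_2]$ the problem is
$$(\mathbf P)\qquad \Phi(x)=\sup_{\theta\text{ admissible}}\mathbb E[U(X(T))].$$

**Assumption 2.1**

(i) $K\subset\mathbb R^d$ is closed and convex, and $0\in K$.

(ii) For each $(\mu,\sigma)\in\mathcal P$, some $\theta\in K$ has $\theta'm>0$.

(iii) $0<B_1<B_2<\infty$, and $U:[B_1,B_2]\to\mathbb R$ is non-decreasing.

This assumption applies unless we say otherwise. Set
$$a=\log B_1,\qquad b=\log B_2,\qquad L=b-a .$$

Let $\tilde Q$ have density $\mathcal E(-\int\gamma'dW)(T)$. Every wealth process is a $\tilde Q$-supermartingale. An admissible one therefore never falls below $B_1$, and stays at $B_1$ once it gets there.

To *stop* a portfolio means to switch to cash when $X$ first leaves $(B_1,B_2)$. Stopping makes any $K$-valued portfolio admissible, and does not lower the terminal wealth of an admissible one. It thus suffices to consider stopped portfolios.

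A non-decreasing function $f$ has *relative risk aversion at least $R$* if it is a concave function of $x^{1-R}/(1-R)$, or of $\log x$ when $R=1$. In the interior of its domain, $x^Rf'(x)$ is then non-increasing. The property is preserved under pointwise limits, and for $R\ge0$ it implies concavity.

For $\rho>0$, define the constrained Merton portfolio and its least volatility by
$$\theta_\rho=\operatorname*{argmax}_{\theta\in K}\Big(\theta'm-\frac\rho2\|\sigma'\theta\|^2\Big),\qquad s(\rho)=\min_{\mathcal P}\|\sigma'\theta_\rho\| .$$
The maximizer is unique, non-zero and continuous on $\mathcal P$, so $s(\rho)>0$.

Let $C$ be the closed cone generated by $K$, and let $\kappa$ maximize $\theta'm-\frac12\|\sigma'\theta\|^2$ over $C$. This growth-optimal fund is also continuous on $\mathcal P$. The vector $\gamma^*=\sigma'\kappa$ is the projection of $\gamma$ onto $\sigma'C$. Hence
$$\gamma^{*\prime}\gamma=\|\gamma^*\|^2,\qquad \theta'\sigma(\gamma-\gamma^*)\le0\quad\text{for all }\theta\in C.\tag{2.1}$$
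The vector $\lambda^*=\sigma(\gamma^*-\gamma)$ is the dual control that Escobar-Anel et al. (2022, Corollary 5.10) associate with $C$. For the reduction to $C$ we need one more condition.

**Assumption 2.2** There is $R_0>0$ such that $\kappa/R_0\in K$ for all $(\mu,\sigma)\in\mathcal P$.

This holds whenever $K$ and $C$ agree near the origin. Examples are all polyhedra and all sets with the origin in their interior. Under Assumption 2.2 we have $\theta_\rho=\kappa/\rho$ and $s(\rho)=g/\rho$ for $\rho\ge R_0$, where $g=\min_{\mathcal P}\|\gamma^*\|$.

## 3 A two-point estimate for marginal utility

In log-wealth $z$ and time to maturity $\tau$, the HJB equation for frozen coefficients is
$$\varphi_\tau=\varphi_z\,h(p),\qquad p=\varphi_{zz}/\varphi_z,\tag{3.1}$$
where $h(p)=\sup_{\theta\in K}\big(\theta'm-\frac{1-p}2\|\sigma'\theta\|^2\big)$. Relative risk aversion equals $1-p$. In this section we study regularized versions of (3.1).

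### 3.1 The regularized equation

Fix $N>0$. A *regular Hamiltonian* is a smooth convex function $h$ on $\mathbb R$ with $h'>0$ and $h(-N)=0$. A *regular utility* is a function $u$ on $[a,b]$ with Hölder continuous second derivative, $u'>0$, and $u''/u'=-N$ at both endpoints. Convex combinations of regular utilities are regular.

**Lemma 3.1** *For regular $h$ and $u$, and any $\bar\tau>0$, equation (3.1) has a solution $\varphi\in C^{1,2}([0,\bar\tau]\times[a,b])$ with $\varphi(0,\cdot)=u$. It is smooth for $\tau>0$ and $a<z<b$. Each $\varphi(\tau,\cdot)$ is a regular utility with the same endpoint values as $u$, and $p\le\max u''/u'$.*

**Proof** See the appendix. □

With $\Lambda(p)=p\,h(p)$, the function $w=\log\varphi_z$ satisfies
$$w_\tau=h'(w_z)\,w_{zz}+\Lambda(w_z),\qquad w_z=-N\ \text{ at }a\text{ and }b.\tag{3.2}$$

Random coefficients will require averaging. Fix a regular utility $u$ and a set $\mathcal H$ of regular Hamiltonians. Define the sets $\mathcal S_\tau$ by finitely many applications of the following rules:

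- $u$ belongs to $\mathcal S_0$.
- Running (3.1) for time $\tau'$ with some $h\in\mathcal H$ takes $\mathcal S_\tau$ into $\mathcal S_{\tau+\tau'}$.
- Convex combinations of elements of $\mathcal S_\tau$ belong to $\mathcal S_\tau$.

### 3.2 Comparison with barriers

For $a\le z_1\le z_2\le b$ put $\ell=z_2-z_1$. Consider the inequality
$$\varphi_z(z_2)\le e^{\omega(\tau,z_1,z_2)}\,\varphi_z(z_1)\quad\text{for all }\varphi\in\mathcal S_\tau\text{ and all }z_1\le z_2 .\tag{3.3}$$
Subscripts $1$ and $2$ on $\omega$ denote derivatives in $z_1$ and $z_2$.

**Lemma 3.2** (Two-Point Comparison) *Let $\omega$ be smooth for $\tau\in[\tau',\tau'']$ and non-negative for $\ell=0$. Suppose that $p_-=-\omega_1$ and $p_+=\omega_2$ exceed $-N$. Suppose also that for each $h\in\mathcal H$, with $\xi_\pm=\sqrt{h'(p_\pm)}$,*
$$\omega_\tau\ \ge\ \xi_-^2\omega_{11}-2\xi_-\xi_+\omega_{12}+\xi_+^2\omega_{22}+\Lambda(p_+)-\Lambda(p_-).\tag{3.4}$$
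*If (3.3) holds at $\tau'$, then it holds on $[\tau',\tau'']$.*

**Proof** Inequality (3.3) is linear in $\varphi$, so convex combinations preserve it. It remains to consider one run of (3.1), which we may take to start at $\tau'$. For $\varepsilon>0$, suppose that
$$F=w(\tau,z_2)-w(\tau,z_1)-\omega-\varepsilon(\tau-\tau')$$
has a positive maximum. There we must have $\tau>\tau'$ and $z_1<z_2$.

At $z_1=a$ we have $\partial_{z_1}F=N+p_->0$, and at $z_2=b$ we have $\partial_{z_2}F=-N-p_+<0$. Both points are therefore interior, with $w_z(z_1)=p_-$ and $w_z(z_2)=p_+$.

The second derivative of $F$ in the direction $(-\xi_-,\xi_+)$ is non-positive, so
$$\xi_+^2w_{zz}(z_2)-\xi_-^2w_{zz}(z_1)\le\xi_-^2\omega_{11}-2\xi_-\xi_+\omega_{12}+\xi_+^2\omega_{22}.$$
Now (3.2) and (3.4) give $F_\tau\le-\varepsilon$, whereas $F_\tau\ge0$ at a maximum. This is a contradiction. Let $\varepsilon\downarrow0$. □

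For the rest of the section, fix $\rho>0$ and $\alpha>0$, put $p_*=1-\rho$, and assume
$$p_*>-N,\qquad h'(p_*)\ge\alpha\quad\text{for all }h\in\mathcal H.\tag{3.5}$$
Then $h\ge0$ and $h'\ge\alpha$ on $[p_*,\infty)$.

**Remark 3.3** Let $f(\tau,\ell)$ be non-decreasing and concave in $\ell$, with $f(\tau,0)=0$ and $f_\tau=4\alpha f_{\ell\ell}$. Then $\omega=p_*\ell+f$ meets the conditions of Lemma 3.2. Indeed $p_-=p_+\ge p_*$, so the right side of (3.4) equals $4h'(p_+)f_{\ell\ell}\le4\alpha f_{\ell\ell}$.

**Proposition 3.4** (Universal Bound) *Let $\nu=\pi^2\alpha/L^2$. For $\tau\ge1/\nu$, every $\varphi\in\mathcal S_\tau$ satisfies*
$$1-p\ \ge\ \rho-\Big(5\rho+\frac{54}L\Big)e^{-\nu\tau}.$$
*The bound does not depend on $u$ or $N$.*

**Proof** We first use the term $\Lambda$ to remove the dependence on $u$. Put $P=\max(p_*,0)$ and
$$\omega=P\ell+A\,\ell\,(b+L-z_2),\qquad A=\frac1{\alpha(\tau+\varepsilon)}.$$
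For small $\varepsilon$, inequality (3.3) holds at $\tau=0$, because $u''/u'$ is bounded. We have
$$p_-=P+A(b+L-z_2),\qquad p_+=p_--A\ell\ge P .$$
Since $\omega_{11}=0$, $\omega_{12}=A$ and $\omega_{22}=-2A$, the second-order terms in (3.4) are non-positive.

For $p\ge P$ we have $\Lambda'(p)=h(p)+ph'(p)\ge2\alpha(p-P)$. Hence
$$\Lambda(p_-)-\Lambda(p_+)\ge\alpha\big[(p_--P)^2-(p_+-P)^2\big]\ge\alpha(p_--p_+)(p_--P)=-\omega_\tau ,$$
which proves (3.4).

Apply Lemma 3.2, let $\varepsilon\downarrow0$, and use $b+L-z_2\le2L-\ell$. At $\tau=1/\nu$, inequality (3.3) then holds with exponent
$$P\ell+\frac{\pi^2}{L^2}\,\ell(2L-\ell).$$

We now use diffusion. Put $S(\ell)=\frac{2L}\pi\sin\frac{\pi\ell}{2L}$. On $[0,L]$ we have $\ell\le\frac\pi2S(\ell)$ and $\ell(2L-\ell)\le2L\,S(\ell)$; the second inequality follows from $\sin v\ge v-v^3/6$. So the exponent above is at most
$$p_*\ell+A_0S(\ell),\qquad A_0=\frac\pi2(\rho-1)^++\frac{2\pi^2}L .$$
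Remark 3.3 applies to $f=A_0e^{1-\nu\tau}S(\ell)$. Letting $\ell\downarrow0$ in (3.3) gives $p\le p_*+A_0e^{1-\nu\tau}$. Finally, $eA_0\le5\rho+54/L$. □

## 4 Concavity and reduction to the cone

### 4.1 Expected utility

Under Assumption 2.2, and for $0<\tau_0<T$, put $t_0=T-\tau_0$. We compare $(\mathbf P)$ with two problems that differ from it only on $[0,t_0]$:

- In $(\mathbf P^+)$, the constraint on $[0,t_0]$ is relaxed to $\theta(t)\in C$.
- In $(\mathbf P^-)$, it is tightened to $\theta(t)=c(t)\kappa(t)$ with $0\le c(t)\le1/R_0$.

Their values satisfy $\Phi^-\le\Phi\le\Phi^+$. The next lemma transfers estimates from Sect. 3 to these problems. It needs no regularity of the value functions.

**Lemma 4.1** (Approximation) *Let $\rho>0$. For all large $n$, and with $N=n$, there are a regular utility $u_n$ and a set $\mathcal H_n$ of regular Hamiltonians with the following properties. Write $\mathcal S^n_\tau$ for the corresponding sets.*

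*(a) Condition (3.5) holds with $\alpha=s(\rho)^2/2$. Moreover $h'\le\bar\alpha:=\sup_{K\times\mathcal P}\frac12\|\sigma'\theta\|^2$ for all $h\in\mathcal H_n$.*

*(b) If $U$ has relative risk aversion at least $\rho$ on $[B,B_2]$, where $B_1<B<B_2$, then $u_n''/u_n'\le1-\rho$ on $[\log B,b]$.*

*(c) If $1-p\ge R$ on $\mathcal S^n_T$ for all large $n$, then $\Phi$ has relative risk aversion at least $R$.*

*(d) Let Assumption 2.2 hold. If $1-p\ge R_0$ on $\mathcal S^n_\tau$ for all $\tau\in[\tau_0,T]$ and all large $n$, then $\Phi^-=\Phi^+$.*

**Proof** See the appendix. □

For $R\ge0$ define the threshold
$$\tau(R)=\inf_{\rho>R}\ \frac{2L^2}{\pi^2s(\rho)^2}\,\log\frac{5\rho+54/L}{\rho-R}.\tag{4.1}$$
It is finite and depends only on $R$, $K$, the market parameters and the ratio $B_2/B_1$.

**Theorem 4.2** (Finite-Time Concavity) *Let Assumption 2.1 hold and let $R\ge0$. If $T>\tau(R)$, then $\Phi$ has relative risk aversion at least $R$ on $[B_1,B_2]$. In particular, $\Phi$ is concave whenever $T>\tau(0)$.*

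**Theorem 4.3** (Reduction to the Cone) *Let Assumptions 2.1 and 2.2 hold, and let $\tau(R_0)<\tau_0<T$. Then*
$$\Phi^-=\Phi=\Phi^+\quad\text{on }[B_1,B_2].$$

**Proof of both theorems** Let $\bar\tau>\tau(R)$. Choose $\rho>R$ for which the expression in (4.1) is below $\bar\tau$, and take $\alpha=s(\rho)^2/2$. Then
$$\nu\bar\tau>\log\frac{5\rho+54/L}{\rho-R}>1 .$$
By Proposition 3.4, $1-p\ge R$ on $\mathcal S^n_\tau$ for all $\tau\ge\bar\tau$. Apply Lemma 4.1(c) with $\bar\tau=T$, and Lemma 4.1(d) with $\bar\tau=\tau_0$ and $R=R_0$. □

For example, take one stock with $\sigma=0.2$ and $\gamma=0.4$, no borrowing or short sales, and $B_2/B_1=1.5$. Then $R_0=2$. The choices $\rho=2$ and $\rho=2.2$ give $\tau(0)<3.6$ and $\tau(R_0)<6.7$. Whatever the utility and the horizon, lifting the ban on borrowing until 6.7 years before maturity has no value.

### 4.2 Criteria based on the law of terminal wealth

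Because $\tau_0$ does not depend on $U$, Theorem 4.3 extends beyond expected utility. Fix $x$, and let $\mathcal A^\pm$ be the sets of laws of terminal wealth attainable in $(\mathbf P^\pm)$. Dominance below means first-order stochastic dominance.

**Theorem 4.4** (Preference-Free Reduction) *Under the assumptions of Theorem 4.3, each law in $\mathcal A^+$ is dominated by a weak limit of laws in $\mathcal A^-$. Consequently, any functional of the terminal law that is monotone for dominance and weakly lower semicontinuous has the same supremum in $(\mathbf P^-)$, $(\mathbf P)$ and $(\mathbf P^+)$.*

This covers rank-dependent utility and cumulative prospect theory with continuous, increasing value and weighting functions.

**Proof** Let $\mathcal B$ be the set of laws on $[B_1,B_2]$ dominated by an element of the weak closure of $\mathcal A^-$. It is weakly compact. We first show that it is convex. For this it suffices that $\frac12(\Pi_1+\Pi_2)\in\mathcal B$ whenever $\Pi_1,\Pi_2\in\mathcal A^-$.

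Let $\theta^i$ attain $\Pi_i$, with wealth $X^i$. Let $X^{i,n}$ result from holding cash until $1/n$, then following $\theta^i$, and stopping. Before stopping, this wealth converges uniformly to $X^i$. On $\{X^i(T)>B_1\}$ the path of $X^i$ stays away from $B_1$. Hence $\liminf_nX^{i,n}(T)\ge X^i(T)$ a.s.

Use $X^{1,n}$ on $E_n=\{W_1(1/n)>0\}$ and $X^{2,n}$ on the complement. This is admissible in $(\mathbf P^-)$. We have $1_{E_n}\to\frac12$ weakly in $L^2$, as one sees by testing against functions of $Y$ and of increments of $W$ away from time zero. Every weak limit point of the resulting laws therefore dominates $\frac12(\Pi_1+\Pi_2)$. So $\mathcal B$ is convex.

Suppose now that $\Pi\in\mathcal A^+\setminus\mathcal B$. By separation, some continuous $f$ satisfies $\int f\,d\Pi>\sup_{\Pi'\in\mathcal B}\int f\,d\Pi'$. Put $U(k)=\max_{[B_1,k]}f=f(\iota(k))$, where $\iota(k)\le k$ is the smallest maximizer. The image under $\iota$ of any law in $\mathcal A^-$ lies in $\mathcal B$. For this non-decreasing $U$ we get
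$$\Phi^-(x)\le\sup_{\Pi'\in\mathcal B}\int f\,d\Pi'<\int U\,d\Pi\le\Phi^+(x),$$
contradicting Theorem 4.3. The statement about functionals follows at once. □

### 4.3 A floor without a cap

Risk aversion at high wealth can take the place of the cap.

**Theorem 4.5** (Floor Only) *Let Assumption 2.1(i) and (ii) hold with $K$ compact, and let $B_1>0$ and $B_2=\infty$. Let $U:[B_1,\infty)\to\mathbb R$ be non-decreasing, with relative risk aversion at least $\rho>0$ on $[B,\infty)$ for some $B>B_1$. There is a constant $c_0$, depending only on $\rho$, $B/B_1$, $K$ and the market parameters, such that:*

*(i) For $T>1$, the function $\Phi$ has relative risk aversion at least $\rho-c_0/\sqrt{T-1}$. It is therefore concave for $T\ge1+c_0^2/\rho^2$.*

*(ii) If Assumption 2.2 holds with $R_0<\rho$, then $\Phi^-=\Phi=\Phi^+$ whenever $1+c_0^2/(\rho-R_0)^2\le\tau_0<T$.*

**Proof** See the appendix. □

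Part (i) applies, for instance, to S-shaped utilities with strictly concave power gains.

## 5 Solving the problem before the final period

### 5.1 The optimal portfolio for constant coefficients

In this subsection the coefficients and $Y$ are constant, so $g=\|\gamma^*\|$. We assume that $U$ is upper semicontinuous and that $U(k)<U(B_2)$ for $k<B_2$. Let Assumption 2.2 hold, fix $\tau_0>\tau(R_0)$, and let $U_0$ be the value function of $(\mathbf P)$ for the horizon $\tau_0$.

By Theorem 4.2, $U_0$ has relative risk aversion at least $R_0$. The proof below shows that it is also continuous and strictly increasing, and hence strictly concave. The maximizer in its capped Legendre–Fenchel transformation is
$$\mathcal I_0(y)=\operatorname*{argmax}_{B_1\le k\le B_2}\big(U_0(k)-yk\big).$$
Let $D(t)=\exp(-\gamma^{*\prime}W(t)-g^2t/2)$ be the discounted pricing kernel of the auxiliary market $\lambda^*$. We write $\mathcal N$ for the standard normal distribution function.

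**Theorem 5.1** (Optimal Portfolio) *Under the assumptions of this subsection, let $T>\tau_0$ and $B_1<x<B_2$. There is a unique $y>0$ such that*
$$X^*(t_0)=\mathcal I_0(yD(t_0))$$
*satisfies $\mathbb E[D(t_0)X^*(t_0)]=x$. This payoff is replicated by the $K$-valued feedback portfolio*
$$\theta^*(t,X)=\frac{\kappa}{gX\sqrt v}\int_{B_1}^{B_2}\mathcal N'\Big(q+\frac{\log U_0'(k)}{g\sqrt v}\Big)dk,\qquad v=t_0-t,\tag{5.1}$$
*where $q=q(t,X)$ is determined by*
$$X=B_1+\int_{B_1}^{B_2}\mathcal N\Big(q+\frac{\log U_0'(k)}{g\sqrt v}\Big)dk.\tag{5.2}$$
*Moreover, $\Phi(x)=\mathbb E[U_0(X^*(t_0))]$. Every optimal portfolio equals $\theta^*$ a.e. on $[0,t_0]$. For every $\varepsilon>0$, the portfolio $\theta^*$ has an $\varepsilon$-optimal continuation to $[0,T]$.*

**Proof** We begin with $U_0$. From initial wealth $k<k'$, any admissible terminal wealth $X$ satisfies
$$\tilde Q(X>k')\le\frac{k-B_1}{k'-B_1}.$$
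Since $Q$ and $\tilde Q$ are equivalent, this gives $U_0(k)\to U(B_1)$ as $k\downarrow B_1$, and $U_0(k)<U(B_2)$ for $k<B_2$. Together with concavity, $U_0$ is continuous and strictly increasing.

Next,
$$\Phi(x)=\sup\mathbb E[U_0(X(t_0))],\tag{5.3}$$
where the supremum is over stopped $K$-valued portfolios. Conditioning on $\mathcal F_{t_0}$ gives "$\le$". For "$\ge$", round $X(t_0)$ down to a finite grid containing $B_1$, follow an almost optimal portfolio for that grid point, and stop at $B_2$. By continuity of $U_0$, the loss can be made arbitrarily small.

Let $y_1>y_2$ and $k_i=\mathcal I_0(y_i)$, with $k_1<k_2$. The first-order conditions and the bound on risk aversion give
$$k_2^{R_0}y_2\le k_2^{R_0}U_0'(k_2-)\le k_1^{R_0}U_0'(k_1+)\le k_1^{R_0}y_1 .$$
So $\mathcal I_0$ is non-increasing, while $y^{1/R_0}\mathcal I_0(y)$ is non-decreasing. The function
$$F(t,y)=\mathbb E\big[D(v)\,\mathcal I_0(yD(v))\big]$$
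inherits both properties.

Since $\mathcal I_0(y)=B_1+\int_{B_1}^{B_2}1_{\{y<U_0'(k)\}}dk$, the function $F$ equals the right side of (5.2) with $q=-(\log y+g^2v/2)/(g\sqrt v)$. It is smooth and decreases strictly from $B_2$ to $B_1$ in $y$. This determines $y$.

Put $X^*(t)=F(t,yD(t))$, and let $c$ be the elasticity $-yF_y/F$ evaluated at $(t,yD(t))$. The two monotonicity properties give $0<c\le1/R_0$. Itô's formula and (2.1) yield
$$dX^*=cX^*\gamma^{*\prime}(dW+\gamma^*dt)=X^*(c\kappa)'(m\,dt+\sigma\,dW).$$
Thus $\theta^*=c\kappa$ lies in $K$, and it is given by (5.1).

For any stopped $K$-valued portfolio, $DX$ is a supermartingale by (2.1). Hence
$$\mathbb E[U_0(X(t_0))]\le\mathbb E[U_0(X^*(t_0))]+y\,\mathbb E\big[D(t_0)(X(t_0)-X^*(t_0))\big]\le\mathbb E[U_0(X^*(t_0))],$$
with equality only if $X(t_0)=X^*(t_0)$. With (5.3), this gives the value and the $\varepsilon$-optimal continuations.

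Finally, the stopped version of an optimal portfolio is optimal. Its wealth and $X^*$ are bounded $\tilde Q$-martingales that agree at $t_0$, so they agree on $[0,t_0]$. Since $B_1<X^*<B_2$ before $t_0$, no stopping occurs before $t_0$. □

The non-linear problem thus has to be solved only once, over the period $\tau_0$. Far from maturity, even its solution ceases to matter.

**Corollary 5.2** (Turnpike) *Under the assumptions of Theorem 5.1, for each $X\in(B_1,B_2)$,*
$$\lim_{v\to\infty}\sqrt v\;\theta^*(t,X)=\frac{B_2-B_1}{gX}\;\mathcal N'\Big(\mathcal N^{-1}\Big(\frac{X-B_1}{B_2-B_1}\Big)\Big)\,\kappa .$$

**Proof** The function $\log U_0'$ is finite on $(B_1,B_2)$. Dominated convergence and monotonicity in (5.2) give $\mathcal N(q)\to(X-B_1)/(B_2-B_1)$. Apply dominated convergence again in (5.1). □

The limit is the goal-reaching rule of Kulldorff (1993) and Browne (1999). It does not depend on $U$, and it depends on $K$ only through $C$.

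### 5.2 Sharpness

For narrow wealth bounds, the threshold (4.1) has the correct leading term, including its constant.

**Proposition 5.3** *Let $d=1$, with constant $\sigma,\gamma>0$, and let $K=[0,\bar k]$. Put $\bar s=\bar k\sigma$, $R_0=\gamma/\bar s$ and*
$$\tau^*=\frac{2L^2}{\pi^2\bar s^2}\log\frac1L .$$
*As $L\downarrow0$, we have $\tau(0)\le\tau(R_0)\le(1+o(1))\tau^*$. Conversely, fix $\eta\in(0,1)$ and let $U=1_{\{B_2\}}$. If $L$ is small enough and $T\le(1-\eta)\tau^*$, then $\Phi$ is not concave, and $\Phi\ne\Phi^+$ for every $t_0\in(0,T)$.*

**Proof** See the appendix. □

**Remark 5.4** The floor cannot be dropped. Let $B_1=0$, let $K$ be compact and let $U=1_{\{B_2\}}$. Then $0\le\Phi(x)\le\mathbb E[X(T)^2]/B_2^2=O(x^2)$, while $\Phi(B_2)=1$. So $\Phi$ is not concave for any horizon.

**Example 5.5** (Coefficients Driven by the Price Noise) Theorem 4.3 can fail without independence. Let $d=1$, $r=0$, $\sigma=1$, $K=[-1,1]$, $U(k)=-1/k$ and $B_1<x<B_2$. Choose a Borel set $G$ such that $G$ and its complement have positive measure in every interval. Let $\mu=1$ up to time $1$. Afterwards let $\mu=1$ if $W(1)\in G$, and $\mu=2$ otherwise. We claim that $\Phi(x)<\Phi^+(x)$ whenever $1\le t_0<T$.

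Let $X^*$ be optimal without allocation constraints. By the elasticity argument in Theorem 5.1, its portfolio lies in $[0,\mu/2]\subset K$ after time $1$. So $X^*$ attains $\Phi^+(x)$.

Also $X^*(1)=F_\mu(ye^{-W(1)-1/2})$, where $F_\mu$ has the form (5.2) with $U_0=U$, $g=\mu$ and $v=T-1$. The continuous functions $F_1$ and $F_2$ differ, because the Gaussian variances differ. Hence $X^*(1)$ is not a.s. equal to a continuous function of $W(1)$.

If $\Phi(x)=\Phi^+(x)$, strict concavity would make a maximizing sequence converge to $X^*(T)$ in $L^2(\tilde Q)$. The hedge of $X^*$ would then be bounded. This would make $X^*(1)$ a Lipschitz function of $W(1)$, a contradiction.

## 6 Conclusion

In the markets considered here, a floor and a cap force the risk aversion of the value function to grow with the horizon, uniformly over all non-decreasing utilities. Concavity therefore returns after a finite time, even where concavification fails. Under Assumption 2.2, the constraint acts only through its cone before a final period of fixed length. For constant coefficients, the optimal portfolio up to that period has the same form as for cones.

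We have not solved the final period explicitly, and we do not claim that an optimizer exists there. For coefficients correlated with prices, Example 5.5 shows that further assumptions would be needed.

## Appendix A

**Proof of Lemma 3.1** We use the following classical fact (Ladyzhenskaya et al. 1968, Chapter V, §6). Consider a uniformly parabolic equation $p_\tau=(A(p)p_z+B(p))_z$ on a rectangle, with smooth coefficients and Hölder continuous initial and boundary data. It has a Hölder continuous solution that is smooth in the interior and stays in the range of the data.

Apply this to
$$p_\tau=\big(h'(p)p_z+ph(p)\big)_z,\qquad p(0,\cdot)=u''/u',\qquad p=-N\ \text{ at }a\text{ and }b,$$
after modifying the coefficients outside the range of the data. Put $H=h(p)$, which vanishes at $a$ and $b$.

Choose $\chi\in C_c^\infty(a,b)$ with $\int\chi=1$. Define $w$ by $w_z=p$ and
$$\int w(\tau,\cdot)\chi=\int\chi\log u'+\int_0^\tau\!\!\int\big(pH\chi-H\chi'\big).$$
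Then $w_\tau-H_z-pH$ is constant in $z$ and has zero integral against $\chi$, so it vanishes. Hence $(e^w)_\tau=(e^wH)_z$.

The function $\varphi=u(a)+\int_a^ze^w$ therefore satisfies $\varphi_\tau=e^wH$. This is (3.1), and it shows that the endpoint values stay constant. The functions $\varphi_\tau$, $\varphi_z$ and $\varphi_{zz}$ are continuous on the closed rectangle. □

**Proof of Lemma 4.1** We work with $Z=\log X$ and $u(z)=U(e^z)$. All utilities and value functions are regarded as functions of $z$ and are extended as constants to the right of $b$. To prove (c), set $t_0=0$, so that $\Phi^\pm=\Phi$. To prove (d), set $R=R_0$.

*Step 1: finite approximations of the market.* Choose refining time grids that contain $t_0$ and have mesh tending to zero. Choose refining finite partitions of the state space of $Y$ that generate its Borel sets. Let $\mathbb G^n$ record which cell of the $n$th partition contains $Y$ at each past point of the $n$th grid. Let $\mathbb F^n$ be generated by $W$ and $\mathbb G^n$.

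The predictable $\sigma$-fields of $\mathbb F^n$ increase. Since $Y$ is right-continuous, they generate all $\mathbb F$-progressive sets up to $dt\otimes Q$-null sets. The same holds for $\mathbb G^n$ and the filtration of $Y$.

Take conditional expectations of $(\mu,\sigma)$ under $dt\otimes Q$, and then nearest points in $\mathcal P$. This gives $\mathbb G^n$-adapted, $\mathcal P$-valued coefficients $(\mu^n,\sigma^n)$ that are constant between grid points and converge to $(\mu,\sigma)$ in $L^2(dt\otimes Q)$.

Let $M_n\to\infty$ so slowly that $M_n^2$ times the $L^2$-error tends to zero, and put $K_n=K\cap\{\|\theta\|\le M_n\}$. For large $n$, this set contains $\theta_\rho$ for every parameter in $\mathcal P$. In case (d) it also contains $\kappa/R_0$.

*Step 2: Hamiltonians.* For each of the finitely many values of $(\mu^n,\sigma^n)$, put
$$H^n(p)=\max_{\theta\in K_n}\Big(\theta'm^n-\frac{1-p}2\|(\sigma^n)'\theta\|^2\Big).$$
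This function is convex, Lipschitz, positive and strictly increasing. Its slope is at most $\bar\alpha$, and its right derivative at $1-\rho$ is at least $s(\rho)^2/2$. Moreover, $2H^n(-n)\le\varepsilon_n:=\max_{\mathcal P}\|\gamma\|^2/n$.

Let $\tilde H(p)$ be a smooth average of $H^n$ over a short interval to the right of $p$, with $0\le\tilde H-H^n\le H^n(-n)$. Then $h=\tilde H-\tilde H(-n)$ is regular, satisfies (a), and
$$H^n-\varepsilon_n\le h\le H^n.\tag{A.1}$$
These functions $h$ form $\mathcal H_n$.

*Step 3: utilities.* Average $u$ smoothly over $[z,z+1/n]$, and add a small function whose derivative is a positive multiple of $e^{(1-\rho)z}$. Then interpolate the ratio of the second to the first derivative to the value $-n$ in tiny neighbourhoods of $a$ and $b$. This last change is uniformly as small as we wish. We obtain a regular utility with
$$u(z)-\frac1n\le u_n(z)\le u\Big(z+\frac1n\Big)+\frac1n\quad\text{on }[a,b].\tag{A.2}$$
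In the situation of (b), the inequality $u''\le(1-\rho)u'$ holds distributionally to the right of $\log B$. Each of the three operations preserves it, which proves (b).

*Step 4: approximate values.* Define $\varphi^n(t,z)$ backwards in calendar time, starting from $\varphi^n(T,\cdot)=u_n$. On a grid interval $[t^j,t^{j+1})$, solve (3.1) with the current Hamiltonian and with terminal datum $\mathbb E[\varphi^n(t^{j+1},\cdot)\mid\mathcal G^n_{t^j}]$. Then $\varphi^n(t,\cdot)\in\mathcal S^n_{T-t}$, and $\varphi^n(0,\cdot)$ is deterministic.

By Helly's theorem, along a subsequence $\varphi^n(0,\cdot)$ converges pointwise to a function $\varphi$. As a function of wealth, $\varphi$ has relative risk aversion at least $R$. It is thus continuous on $(a,\infty)$.

In case (d) we have $1-p\ge R_0$ before $t_0$. There, the maximum defining $H^n$ is attained at $\kappa^n/(1-p)$, where $\kappa^n$ is the fund for $(\mu^n,\sigma^n)$. This portfolio also maximizes over $C$.

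*Step 5: upper bound.* Fix $\delta>0$ and a stopped portfolio $\theta$ for $(\mathbf P^+)$, with log-wealth $Z$ starting from $z$. Truncate $\theta$, take conditional expectations on the predictable $\sigma$-fields of $\mathbb F^n$, and diagonalize. This gives $\mathbb F^n$-predictable portfolios $\theta^n$ that satisfy the same convex allocation constraints, with $\|\theta^n\|\le M_n$ and $\int_0^T\|\theta^n-\theta\|^2dt\to0$ in probability. Their log-wealths $Z^n$ in the approximating markets converge to $Z$ uniformly in probability.

Let $\bar Z^n$ be the process $Z^n(t)+\delta+\varepsilon_n(T-t)$, stopped when it leaves $(a,b)$. Between grid points and before stopping, the drift of $\varphi^n(t,\bar Z^n(t))$ is at most
$$\varphi^n_z\,\big(H^n(p)-\varepsilon_n-h(p)\big)\le0,$$
by Step 4 and (A.1). After stopping, the process is constant. Its jumps at grid points have conditional mean zero, because $Y$ and $W$ are independent. It is therefore an $\mathbb F^n$-supermartingale.

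With probability tending to one, $Z^n+\delta>Z\ge a$ throughout, and then $\bar Z^n(T)\ge Z(T)$. Using (A.2), we obtain
$$\Phi^+(z)\le\varphi(z+2\delta).\tag{A.3}$$

*Step 6: lower bound.* In the $n$th market, start from $z\in(a,b]$. At each point of a finer time grid, measurably choose a maximizer for $H^n$ at the current value of $p$. Keep it until the next point, and stop on leaving $(a,b)$. Call the resulting log-wealth $\bar Z^n$.

The portfolios are bounded, $h\le H^n$, and the derivatives of $\varphi^n$ are uniformly continuous on each grid rectangle. For a sufficiently fine grid, Itô's formula therefore gives
$$\mathbb E[u_n(\bar Z^n(T))]\ge\varphi^n(0,z)-\frac1n .$$
Before $t_0$, the portfolio is $c(t)\kappa^n(t)$ with $0\le c\le1/R_0$.

Use this portfolio in the original market, starting from $z+\delta$, with $\kappa$ in place of $\kappa^n$ before $t_0$. By the choice of $M_n$ and the continuity of $\kappa$, its log-wealth minus $\bar Z^n$ tends to $\delta$ uniformly in probability. After stopping, it is admissible for $(\mathbf P^-)$. With probability tending to one, it ends at or above $\min(\bar Z^n(T)+\delta/2,\,b)$. By (A.2),
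$$\varphi(z)\le\Phi^-(z+\delta).\tag{A.4}$$

Let $\delta\downarrow0$ in (A.3) and (A.4). Continuity of $\varphi$ gives $\Phi^-=\Phi^+=\varphi$ on $(a,b]$. At $a$, both values equal $u(a)\le\varphi(a+)$. So the bound on risk aversion holds on the closed interval. This proves (c) and (d). □

**Proof of Theorem 4.5** First impose a large finite cap, and use the sets $\mathcal S^n_\tau$ of Lemma 4.1. Here $\alpha=s(\rho)^2/2$, $\bar\alpha<\infty$ and $p_*=1-\rho$. Put
$$\psi(\tau,z)=-\frac{2\bar\alpha}{\alpha}\log\mathcal N\Big(\frac{z-\log B-1}{\sqrt{2\bar\alpha(\tau+\varepsilon)}}\Big),\qquad k_0=\frac{p_*^2\bar\alpha^2}{2\alpha}.$$
The function $\psi$ is non-negative, decreasing and convex in $z$, and it satisfies $\psi_\tau=\bar\alpha\psi_{zz}-\frac\alpha2\psi_z^2$.

Consider the barrier $\omega=p_*\ell+k_0\tau+\psi(\tau,z_1)$. It has $p_+=p_*$ and $p_-=p_*+q$, where $q=-\psi_z\ge0$. Since $h(p_*)\ge0$,
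$$\Lambda(p_*+q)-\Lambda(p_*)\ge(p_*+q)\big(h(p_*+q)-h(p_*)\big)\ge\alpha q^2-|p_*|\bar\alpha q\ge\frac\alpha2q^2-k_0 .$$
Together with $h'\le\bar\alpha$, this proves (3.4).

At $\tau=0$, inequality (3.3) holds for $z_1\ge\log B$ by Lemma 4.1(b). It holds for $z_1<\log B$ if $\varepsilon$ is small, because $\psi(0,z_1)\to\infty$ uniformly there as $\varepsilon\downarrow0$.

Apply Lemma 3.2 and let $\varepsilon\downarrow0$. At $\tau=1$, inequality (3.3) holds with exponent $p_*\ell+M-1$, where
$$M=1+k_0+\psi(1,a)\big|_{\varepsilon=0}.$$
This constant depends neither on $n$ nor on the cap.

By Lemma 3.1, $p$ is bounded above on $\mathcal S^n_1$. So for small $\varepsilon$, inequality (3.3) also holds at $\tau=1$ with exponent $p_*\ell+f$, where
$$f(\tau,\ell)=M\Big(2\,\mathcal N\Big(\frac{\ell}{\sqrt{8\alpha(\tau-1+\varepsilon)}}\Big)-1\Big).$$
Remark 3.3 applies to $f$. Letting $\ell\downarrow0$ and then $\varepsilon\downarrow0$ gives
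$$1-p\ge\rho-\frac{c_0}{\sqrt{\tau-1}},\qquad c_0=\frac M{\sqrt{4\pi\alpha}} .$$
Lemma 4.1(c) and (d) now prove both claims for the capped problem.

Stopping at a cap $B_2$ leaves terminal wealth at least $\min(X(T),B_2)$. By monotone convergence, the capped values therefore increase to the uncapped ones as $B_2\to\infty$. The limit $\Phi$ is finite, since $K$ is compact and $U$ grows at most linearly. Both claims pass to the limit. □

**Proof of Proposition 5.3** For the upper bound, insert a fixed $\rho>R_0$ into (4.1), where $s(\rho)=\gamma/\rho$. Let $L\downarrow0$ and then $\rho\downarrow R_0$.

For the converse, normalize $B_1=1$ and assume $L\le1$. Put
$$j(x)=\frac{x-1}{e^L-1},\qquad f(x)=\sqrt x\,\sin\frac{\pi\log x}{L},\qquad \nu_1=\frac{\bar s^2}2\Big(\frac{\pi^2}{L^2}+\frac14\Big).$$
We have $\frac12\bar s^2x^2f''=-\nu_1f$ and $f\ge0$. Hence $e^{\nu_1t}f(X(t))$ is a $\tilde Q$-submartingale for every stopped portfolio.

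Since $\sqrt x\log x\le x-1$ and $e^L-1\le2L$, we have $f\le2\pi j$. Therefore $U\le j-f/(2\pi)$ on $[1,e^L]$.

The total variation distance between $Q$ and $\tilde Q$ is at most $\gamma\sqrt{T/(2\pi)}$. At $x_0=e^{L/2}$, where $f(x_0)\ge1$, we conclude that
$$\Phi(x_0)\le j(x_0)-\frac{e^{-\nu_1T}}{2\pi}+\gamma\sqrt{\frac T{2\pi}} .$$
For $T\le(1-\eta)\tau^*$,
$$\sqrt T\,e^{\nu_1T}=O\big(L^\eta\sqrt{\log(1/L)}\big)\to0 .$$
So $\Phi(x_0)<j(x_0)$ for small $L$. Since $\Phi=j$ at both endpoints, $\Phi$ is not concave.

In $(\mathbf P^+)$, the investor can replicate without short sales a claim that pays $B_2$ at $t_0$ if $W(t_0)$ exceeds a suitable level, and $B_1$ otherwise. Its success probability is $j(x_0)$ under $\tilde Q$ and larger under $Q$. Thus $\Phi^+(x_0)\ge j(x_0)>\Phi(x_0)$. □
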